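# Belief propagation is asymptotically exact for tracking a cloud of nearly ballistic particles through three or more images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking particles with memory through $m\ge3$ images is a multi-index matching problem. For independent random weights, it is predicted to have a hard phase, in which the data determine the tracks but Belief Propagation (BP) cannot find them. We show that this phase is absent for a cloud of particles in $\mathbb R^d$, for every $d\ge1$. The particles start at Poisson positions in a box, remain visible when they leave it, and move nearly ballistically. Velocities and noise have a known density, bounded above and below on a bounded support. We let the noise vanish, scaling the particle density so that each point lies on $O(1)$ false tracks. We then let the number of BP sweeps grow, and finally the box. At all but countably many densities, BP started without any labels converges to the exact posterior marginals and log-likelihood per particle. Recovery has a discontinuous transition at a density given by a variational formula. Below it, BP finds almost all tracks and retains asymptotically all the Fisher information of labelled data. The solution nucleates at the edge of the cloud, and BP fails at a strictly lower density if it is stopped before the edge is felt.

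---

Chertkov, Kroc, Krzakala, Vergassola and Zdeborová [1] treated particle tracking as a sum over all matchings between two images, and approximated that sum by BP. Their concern was the regime where $\Lambda$, the displacement between images in units of the inter-particle distance, is large. They argued that BP is exact in a model with independent distances. For particles in space, they found that correlations spoil this exactness and smear the recovery transition. Motion with memory, which couples three or more images, was left as a harder open problem.

Models with independent weights have since been studied in depth. For two images the recovery threshold is known [2–4]. For three or more, the cavity analysis of Adomaityte, Toshniwal, Sicuro and Zdeborová [5] predicts a discontinuous transition, with a hard phase on the recoverable side. Villani and Yang [6] proved upper and lower bounds on the threshold, and conjectured that no polynomial-time algorithm attains it. For points in space, there are recovery thresholds for two images [7], local approximations of the two-image posterior in $d=1$ [8], and results for several views in high dimension [9].

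Here we solve a multi-image problem for particles in space, in a limit where $\Lambda\to\infty$. Two geometric effects are at work. First, memory makes short loops rare, in every dimension. Second, particles at the edge of the cloud are easier to track, and resolving them helps to resolve their neighbours. We prove that the resulting front carries BP all the way to the exact posterior.

The second effect is an instance of threshold saturation by spatial coupling, known from coding [10] and compressed sensing [11]. There, the coupling and its seed are designed; see [12] for the analogy with nucleation. In tracking, the experiment supplies both. Our proof adapts the shift argument of [13,14], the area theorem of [15], and the use of coupling to compute entropies [16]. The further ingredients are a local limit for the strongly dependent geometric hypergraph, a calculus for matching messages, and entropy bounds proved directly for the particles.

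Section I defines the model and the algorithm, Section II states the results, and Section III discusses their scope. The appendices contain the proofs.

## I. MODELS

**Tracks in $m$ images.** Fix $d\ge1$, $m\ge3$, and $d\times d$ matrices $B_1=0,B_2=I,B_3,\dots,B_m$ with $B_t-B_s$ invertible for $s\ne t$. A particle has a starting point $y$ and a *mark* $\omega=(v,\xi_3,\dots,\xi_m)$. In image $t$ it appears at
$$y_t=y+B_tv+\varepsilon\xi_t,\qquad \xi_1=\xi_2=0. \tag{1}$$
Ballistic motion with weak random forcing has $B_t=(t-1)I$. Linear drag is another example.

The marks are independent, with density $f$. We assume throughout that $G=\{f>0\}$ is bounded and that $\log f$ is bounded on $G$. A truncated Gaussian qualifies. The starting points form a Poisson process of intensity $n\rho$ in $[0,K]^d$, where $n$ is defined by
$$n^{m-1}\varepsilon^{d(m-2)}=1. \tag{2}$$
Thus $n\to\infty$ is the limit of small noise, and $\Lambda$ is of order $(n\rho)^{1/d}$. The mean number of particles is $N=n\rho K^d$. The data are the $m$ unlabelled point sets, including the points outside the box.

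An $m$-tuple $e$ with one point from each image determines a mark $\omega_e$ through (1). We call $e$ a *candidate* if $\omega_e\in G$, and put $f_e=f(\omega_e)$. A candidate that is not a true track is a *ghost*. Away from the edge, the mean number of ghosts through a point tends to $c=\rho^{m-1}|G|$.

The posterior probability of a partition $M$ of the points into candidates is
$$P(M\mid\text{data})=\frac1Z\prod_{e\in M}f_e .$$
Up to terms independent of $f$, $\log Z$ is the log-likelihood. For a point $i$ of the first image, let $e_i^*$ be its true track and $p_i$ the posterior law of that track. Sums over $i$ always run over the first image. Let $H$ be the expected entropy of the posterior, and let
$$L=-N^{-1}\,\mathbb E\sum_i\log p_i(e_i^*)$$
be the mean entropy of a single track.

**The algorithm.** BP passes messages between points $j$ and candidates $e\ni j$:
$$z^k_{e\to j}=f_e\prod_{j'\in e\setminus j}x^k_{j'\to e},\qquad x^{k+1}_{j\to e}=\Big(\sum_{e'\ni j,\ e'\ne e}z^k_{e'\to j}\Big)^{-1}. \tag{3}$$
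Initially $x^0=1$ in the first image. In image $t\ge2$ we take $x^0=1/g_t^\varepsilon$, where $ng_t^\varepsilon$ is the mean density of that image at the point.

We use $1/0=\infty$ and $1/\infty=0$. By induction, messages on true tracks lie in $(0,\infty]$ and messages on ghosts lie in $[0,\infty)$. Hence (3) is well defined, and so are the normalized beliefs $q_i^k(e)\propto z^k_{e\to i}$. The Bethe estimate of $\log Z$ is
$$F^k_{BP}=\sum_i\Big[\sum_eq_i^k(e)\log f_e+\sigma(q_i^k)\Big],\qquad \sigma(q)=\sum_e\big[-q_e\log q_e+(m-1)(1-q_e)\log(1-q_e)\big].$$
Each sweep takes $O(N)$ operations in expectation.

**Density evolution.** Let $\mathcal C$ be the set of measures on $(0,\infty)$ with finite mass and first moment, and let $*$ denote multiplicative convolution. For $\nu\in\mathcal C$, let $\{z_j\}$ be a Poisson process of intensity $\nu$, and put $S=\sum z_j$. Define $\mathcal R\nu\in\mathcal C$ and $V(\nu)$ by
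$$\int\varphi\,d\mathcal R\nu=\mathbb E[S\varphi(1/S);S>0],\qquad V(\nu)=\mathbb E\sum_jz_j\log(S/z_j).$$
Define also
$$\langle\alpha,\nu\rangle=\int\psi\,d(\alpha*\nu),\qquad \psi(u)=(1+u)\log(1+u)-u\log u .$$

Suppose that starting points have intensity $ng(y)$, for a bounded *profile* $g$. Put $g_t(y)=\int f(\omega)g(y-B_tv)\,d\omega$, $r_1=g$, and $r_t=1$ for $t\ge2$. A *state* is a family $\alpha_t(y)\in\mathcal C$. It evolves by
$$\nu_t[\alpha](y)=\int_G\delta_{f(\omega)}*\mathop{\ast}_{s\ne t}\alpha_s\big(y+(B_s-B_t)v\big)\,d\omega,\qquad (T\alpha)_t=r_t\,\mathcal R\nu_t[\alpha]. \tag{4}$$
The initial state is $\alpha_t^0=g_t\,\delta_{r_t/g_t}$, taken to be zero where $g_t=0$. We write $\alpha^k=T^k\alpha^0$.

For $g\equiv\rho$, a state independent of $y$ is called *uniform*. Its Bethe entropy is
$$\Phi_\rho(\alpha)=\sum_tr_tV(\nu_t)-(m-1)\langle\alpha_1,\nu_1\rangle .$$

The edge selects one uniform fixed point, as follows. Let $g=\rho$ on the half-space where the first coordinate is nonnegative, and $g=0$ elsewhere. By Appendix A, $\alpha^k$ converges to a fixed point $\alpha^\rho(y)$. Deep inside the half-space, $\alpha^\rho(y)$ tends to a uniform fixed point $\beta^\rho$. We set
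$$\Gamma(\rho)=V(\nu_1[\beta^\rho]),\qquad \rho_*=\sup\{\rho:\Gamma(\rho)=0\}.$$
The function $\Gamma$ is nondecreasing, so it has at most countably many discontinuities.

## II. RESULTS

**Exactness of BP.** The main result applies both where the tracks can be recovered and where they remain uncertain.

**Theorem 1.** *In the model of Section I, if $\Gamma$ is continuous at $\rho$, then*
$$\lim_{K\to\infty}\limsup_{k\to\infty}\limsup_{n\to\infty}\ \frac1N\,\mathbb E\Big[\sum_i\|q_i^k-p_i\|_1+\big|F^k_{BP}-\log Z\big|\Big]=0 .$$

**The phase transition.** The next statement needs no ordering of the limits. In particular, the box may grow arbitrarily faster than $n$.

**Theorem 2.** *For every $\rho>0$, as $n,K\to\infty$ in any manner,*
$$\frac{H}{nK^d}\longrightarrow\int_0^\rho\Gamma=\Phi_\rho(\beta^\rho)=\max_\beta\Phi_\rho(\beta),$$
*where the maximum is over uniform fixed points. At continuity points of $\Gamma$, $L\to\Gamma(\rho)$. Moreover $0<\rho_*<\infty$ and $\Gamma(\rho_*+)>0$. For $\rho>\rho_*$, every method misses a positive expected fraction of the tracks in the limit, and this fraction stays bounded away from zero as $\rho\downarrow\rho_*$.*

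**Learning without loss.** Parameter estimates depend on fluctuations of order $\sqrt N$, which Theorem 1 does not control. Below the threshold, BP reproduces these too.

**Theorem 3.** *Let $\rho<\rho_*$, fix any $K$, and let $\varphi$ be bounded on $G$. As $n\to\infty$ and then $k\to\infty$,*
$$\frac1N\mathbb E\sum_i\big(1-q_i^k(e_i^*)\big)\to0,\qquad \frac1N\operatorname{Var}\sum_i\Big[\sum_eq_i^k(e)\varphi(\omega_e)-\varphi(\omega_{e_i^*})\Big]\to0 .$$

Suppose $f$ belongs to a smooth family with fixed support and bounded score $\varphi$. Then the BP estimate of the score, once centred, differs from the score of the labelled tracks by $o(\sqrt N)$ in $L^2$. The score of the images is the conditional expectation of the labelled score, so it is at least as close. Removing the labels therefore costs a vanishing fraction of the Fisher information.

**The role of the edge.** Let $\rho_h$ be the infimum of the densities at which a nonzero uniform fixed point exists. If the box grows before the number of sweeps does, a typical particle never feels the edge, and BP is blocked above $\rho_h$.

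**Theorem 4.** *We have $\rho_h<\rho_*$. For $\rho>\rho_h$,*
$$\inf_k\ \liminf_{K\to\infty}\ \lim_{n\to\infty}\frac1N\mathbb E\sum_i\big(1-q_i^k(e_i^*)\big)>0 .$$
*If $f$ is uniform on $G$, the mean ghost numbers at the two thresholds satisfy*
$$c_h\le12m^3,\qquad e^{m-15}\le c_*\le e^{m-1}.$$

For uniform $f$, the edge thus raises the tolerable number of ghosts per point from polynomial to exponential in $m$.

## III. DISCUSSION

A model with independent weights describes the neighbourhood of a typical particle correctly. It misjudges the power of BP because it has no boundary. Our results are consistent with the hardness conjectures of [5,6], which concern that model. They show that the predicted hard phase does not carry over to a freely expanding cloud.

Several restrictions matter. The camera must see the edge, and there are no missed or spurious detections. BP is run with the true $f$, and we do not analyse $F_{BP}$ at wrong parameter values. The statements about BP take the small-noise limit first, and give no explicit bound on the number of sweeps in terms of $K$. Finally, $m\ge3$ is essential both for the local tree structure and for the high-density estimate in Lemma 6.

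## APPENDIX A: CALCULUS OF MESSAGE LAWS

We use four standard facts about a Poisson process of finite intensity $\lambda$ [17]. Write $D_\zeta F$ for the change in $F$ when the point $\zeta$ is added.

- *Mecke formula.* The expected sum over ordered $j$-tuples of distinct points equals the integral against $\lambda^j$ of the expectation with those points added.
- *Variation formula.* If $\lambda$ moves linearly with velocity $\mu$, then $\frac{d}{d\tau}\mathbb EF=\int\mathbb ED_\zeta F\,\mu(d\zeta)$.
- *Poincaré inequality.* $\operatorname{Var}F\le\int\mathbb E(D_\zeta F)^2\lambda(d\zeta)$.
- *Harris inequality.* An increasing and a decreasing functional have nonpositive covariance.

For a difference $\mu$ of two elements of $\mathcal C$, put
$$A_\mu(u)=\int\min(x,u)\,\mu(dx),\qquad \|\mu\|=\frac14\int_0^\infty|A_\mu(u)|\,u^{-3/2}du .$$
Write $\mu\succeq0$ if $A_\mu\ge0$. In that case $\|\mu\|=\int\sqrt x\,\mu(dx)$, so the norm is additive along increasing chains.

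**Lemma 1.** *Let $\alpha\in\mathcal C$, and let $\mu,\mu'$ be differences as above.*

*(a) $\|\mu*\alpha\|\le\|\mu\|\|\alpha\|$. If $\mu\succeq0$, then $\mu*\alpha\succeq0$ and equality holds.*

*(b) $|\langle\mu,\mu'\rangle|\le4\|\mu\|\|\mu'\|$. If $\mu,\mu'\succeq0$ are nonzero, then $\langle\mu,\mu'\rangle>0$.*

*(c) $\mathcal R$ is 1-Lipschitz, and the derivative of $V$ at $\nu$ is $\langle\mathcal R\nu,\cdot\rangle$. Both $\mathcal R$ and $V$ are strictly increasing for $\preceq$.*

*Proof.* Part (a) follows from $A_{\mu*\alpha}(u)=\int xA_\mu(u/x)\,\alpha(dx)$. For (b), integration by parts gives
$$\psi(xz)=\iint\min(x,u)\min(z,u')\frac{2\,du\,du'}{(1+uu')^3},$$
and the kernel lies in $(0,\frac14(uu')^{-3/2}]$.

For (c), note that $A_{\mathcal R\nu}(u)=\mathbb E\min(1,uS)$. Along a segment $\nu_\tau=\nu+\tau\mu$, the variation formula gives
$$\frac d{d\tau}A_{\mathcal R\nu_\tau}(u)=u\,\mathbb EA_\mu\big((1/u-S)_+\big),\qquad \frac d{d\tau}V(\nu_\tau)=\int\mathbb E[S\psi(z/S)]\,\mu(dz)=\langle\mathcal R\nu_\tau,\mu\rangle .$$
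The first derivative has norm at most $\frac14\mathbb E\int|A_\mu(w)|(w+S)^{-3/2}dw\le\|\mu\|$. Strict monotonicity follows from $P(S=0)>0$ and from (b). ∎

In particular, $V(\nu)\le2\|\nu\|^2$. With $b=\int\sqrt f$, a uniform state satisfies
$$\|(T\alpha)_t\|\le r_t\,b\prod_{s\ne t}\|\alpha_s\| . \tag{5}$$
The same bound holds for general states, with suprema over $y$.

**Monotone iteration.** The map $\alpha\mapsto A_\alpha$ identifies $\mathcal C$ with the bounded, Lipschitz, concave, nondecreasing functions that vanish at $0$. Finite suprema therefore exist, as least concave majorants. Each set $\{\alpha\in\mathcal C:\alpha\preceq\bar\alpha\}$ is compact in norm, by the Arzelà–Ascoli theorem and dominated convergence.

Call a state *admissible* if $\alpha\preceq\alpha^0$. Equivalently, $\alpha_t$ has mass at most $g_t$ and first moment at most $r_t$. The measure $\mathcal R\nu$ has first moment $P(S>0)\le1$ and mass $\int z\,d\nu$. By (4), $T$ preserves admissibility, and every fixed point is admissible.

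By Lemma 1, $T$ is continuous and is increasing in both $\alpha$ and $g$. Also, $A_{\alpha^0_t}(u)=\min(r_t,g_tu)$ increases with $g$. Hence $\alpha^k$ decreases to a fixed point, and all iterates increase with $g$. Comparing translated half-spaces shows that their iterates are nondecreasing in the first coordinate. So $\beta^\rho$ exists and increases with $\rho$. Comparing the box with a half-space containing it gives, for the box,
$$\alpha^\infty(y)\preceq\beta^\rho\quad\text{for all }y. \tag{6}$$

## APPENDIX B: THE NEIGHBOURHOOD OF A PARTICLE

Let $g$ be $\rho$ times the indicator of a box or a half-space. Add a *root* particle with mark drawn from $f$. Its starting point is either an interior point or a boundary point of the half-space. Two particles are adjacent if they contribute points to a common candidate. Let $\mathcal N_j$ be the set of particles within graph distance $j$ of the root.

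The limit tree is grown from the root, with positions given by (1) at $\varepsilon=0$. A point at $y$ in image $t$ receives new ghosts, whose marks form a Poisson process of intensity
$$1_G(\omega)\prod_{s\ne t}g_s\big(y+(B_s-B_t)v\big)\,d\omega . \tag{7}$$
Each other point of such a ghost, say at $y'$ in image $s$, belongs to a new particle. Its mark has density $f(\omega')g(y'-B_sv')/g_s(y')$. All points of the new particles are treated in the same way.

**Lemma 2.** *Fix $j$. The hypergraph formed by the tracks of $\mathcal N_j$ and the ghosts through points of $\mathcal N_{j-1}$ converges, with its marks, in total variation to the corresponding part of the tree. Every moment of $|\mathcal N_j|$ is bounded uniformly in $n\ge1$, the box and the root.*

*Proof. Counting.* Insert a fixed number of particles into the Poisson cloud, and consider the candidates through one of their points. They are of three types.

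1. The other $m-1$ points come from distinct Poisson particles. The map from the mark to these points has Jacobian $\varepsilon^{d(m-2)}$, which cancels $n^{m-1}$ by (2). The mean number is at most $c$, and it tends to the mass of (7).
2. Some Poisson particle is used, but the candidate is not of type 1. The mean number is $O(n\varepsilon^d)=O(n^{-1/(m-2)})$.
3. Only inserted particles are used. The number is bounded.

To verify the bound for type 2, note that two points of a candidate determine all its points to within $O(\varepsilon)$. If the candidate has two inserted points, each Poisson particle it uses must pass within $O(\varepsilon)$ of a prescribed position. Otherwise, some Poisson particle supplies two points. That particle must then pass within $O(\varepsilon)$ of the given point, and it prescribes the positions of the rest.

Now $|\mathcal N_j|^p$ is at most a constant times the number of sequences of at most $pj$ candidates, each touching the root or a particle used earlier. The Mecke formula and the three estimates, applied one candidate at a time, bound the mean of this number.

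*General position.* Fix a finite tree shape, and place its points using its marks and (1). We claim that, for almost all marks and small $\varepsilon$, its only candidates are its own hyperedges.

An extra candidate for arbitrarily small $\varepsilon$ would satisfy $y_t-y_s=(B_t-B_s)v$ at $\varepsilon=0$, for some $v$ and all $s,t$. The smallest subtree joining its points has at least two extremal hyperedges $e,e'$. Suppose one of them, say $e$, contains only one point of the candidate. Varying $v_e$ then moves that point relative to the other $m-1\ge2$ points, so the relation holds for at most one value of $v_e$. If both contain two points, then $v_e=v=v_{e'}$. In either case the marks lie in a null set.

*Convergence.* By the Mecke formula and the Jacobian above, embeddings of the shape have the following intensity in mark coordinates. Each ghost contributes $1_G$, each particle contributes $f$, and each particle other than the root contributes $g$ at its starting point.

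Let $U$ count the candidates of types 1 and 2 through the points of generations less than $j$. An embedding gives the whole neighbourhood when $U=0$. We have $P(U=0)\ge e^{-\mathbb EU}$. Indeed, multiply the intensity by $\tau\in[0,1]$. Since $D_\zeta U$ is increasing, the Harris inequality gives
$$-\frac d{d\tau}P(U=0)\le\int\mathbb E[1_{U=0}D_\zeta U]\,\lambda(d\zeta)\le P(U=0)\frac d{d\tau}\mathbb EU .$$
Moreover, $\mathbb EU$ tends to the sum of the masses of (7) over these points.

After division by the same symmetry factor in both models, the lower limit of the density of each marked shape is therefore at least its density in the tree. The tree densities have total mass one, so convergence in total variation follows. ∎

For $t\ge2$, $g_t^\varepsilon$ converges uniformly to the continuous function $g_t$, which is almost surely positive at all points of the tree. So, for fixed $k$, the beliefs converge in law as well. The tree is dominated by a branching process with $(m-1)\,\mathrm{Poisson}(mc)$ offspring, which gives
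$$\limsup_n\mathbb E|\mathcal N_j|^p\le C_p^{\,j}. \tag{8}$$

Given an admissible state $\alpha$, define its *star* at $y$ as follows.

- Ghosts have intensity (7) with $t=1$ and carry messages $f\prod_{s\ge2}X_s$. Here $X_s$ has law $\alpha_s/g_s$, completed by an atom at $0$.
- One true candidate $e^*$ has mark density $f$ and carries $f\prod_{s\ge2}\hat X_s$. Here $\hat X_s$ has law $x\,\alpha_s(dx)$, completed by an atom at $\infty$.

All measures are evaluated at $y+B_sv$, and the factors are independent given the marks. Let $q$ be the normalized vector of messages, and put $J(\nu)=mV(\nu)-(m-1)\langle\mathcal R\nu,\nu\rangle$.

**Lemma 3.** *On the tree, the marks and messages $z^k$ at the first point of the root form the star of $\alpha^k$. In any star, if $\chi(e)$ is an integrable function of $e$ and of the unordered marks and messages, then*
$$\mathbb E\chi(e^*)=\mathbb E\sum_eq_e\chi(e). \tag{9}$$
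*Furthermore, $-\mathbb E\log q_{e^*}=V(\nu_1)$ and $\mathbb E\sigma(q)=J(\nu_1)$.*

*Proof.* Let $X$ be a message sent towards the root along a ghost, and $\hat X$ one sent along a true track. We claim that, on $(0,\infty)$,
$$g_t\,\mathrm{Law}(X)=\alpha^k_t,\qquad r_t\,\mathrm{Law}(\hat X)=x\,\alpha_t^k(dx).$$
This holds for $k=0$. Assume it for $k$. The positive messages arriving at a point from its new ghosts are then Poisson with intensity $\nu_t$. Hence $\hat X=1/S$ has the claimed law at step $k+1$. The message $\hat z$ arriving from the true track has law $(r_t/g_t)\,z\,\nu_t(dz)$ on $(0,\infty)$. For $X=1/(S+\hat z)$, the Mecke formula gives
$$g_t\,\mathbb E[\varphi(X);X>0]=r_t\,\mathbb E[S\varphi(1/S);S>0],$$
which completes the induction.

In a star, $q$ is concentrated on $e^*$ when $\hat z=\infty$. On $\{\hat z<\infty\}$, both sides of (9) equal the Poisson expectation $\mathbb E\sum_jz_j\chi(j)$, again by the Mecke formula. This proves (9) and the formula for $V$. The formula for $J$ follows from
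$$\mathbb E\sum_j(S-z_j)\log\frac{S}{S-z_j}=\langle\mathcal R\nu,\nu\rangle-V(\nu).\qquad∎$$

We also need a version of Fano's inequality. Let $q$ be a random probability vector on one true candidate and on ghosts of mean number at most $c'$. Put $\theta=\mathbb E(1-q_{e^*})$. Using $-u\log u\le1-u$ for the true candidate and Jensen's inequality for the ghosts,
$$-\mathbb E\sum_eq_e\log q_e\le\theta\big(1+\log(c'/\theta)\big). \tag{10}$$

## APPENDIX C: THE FIXED POINT SELECTED BY THE EDGE

In this appendix, profiles and states depend only on the first coordinate, which we call $y$.

**Lemma 4 (sum rule).** *Let $g$ be a nondecreasing step function with finitely many jumps. Let $\alpha$ be nondecreasing in $y$ and bounded above by a uniform state. If $\alpha\preceq T\alpha$, then*
$$\Phi_{g(+\infty)}(\alpha(+\infty))-\Phi_{g(-\infty)}(\alpha(-\infty))\ge\int V(\nu_1(y))\,dg(y),$$
*with equality if $\alpha=T\alpha$.*

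*Proof.* Let $\Delta$ denote the increment from $y$ to $y+\eta$, and let $\ell_t$ be the first coordinate of $B_tv$. Additivity of the norm shows that $\int\|\Delta\alpha_t\|dy$ and $\int\|\Delta\nu_t\|dy$ are $O(\eta)$. For $s\ne t$, the image of Lebesgue measure on $G$ under $\ell_s-\ell_t$ has bounded density. Hence
$$\sup_y\int_G\|\Delta\alpha_s(y+\ell_s-\ell_t)\|\,d\omega=O(\eta),\qquad \sup_y\|\Delta\nu_t(y)\|=O(\eta). \tag{11}$$
By Lemma 1, up to errors $O(\eta^2)$,
$$\int\Delta[r_tV(\nu_t)]\,dy=\eta\int V(\nu_t)\,dr_t+\int\langle(T\alpha)_t,\Delta\nu_t\rangle\,dy,$$
$$\int\Delta\langle\alpha_t,\nu_t\rangle\,dy=\int\big(\langle\alpha_t,\Delta\nu_t\rangle+\langle\Delta\alpha_t,\nu_t\rangle\big)\,dy .$$

Next, $E(y)=\langle\alpha_1(y),\nu_1(y)\rangle$ is the integral over $G$ of a multilinear form in the measures $\alpha_t(y+\ell_t)$. Expand its increment by telescoping twice. Each remainder term has two increments and $m-2$ positive measures as arguments. By Lemma 1 and (11), it integrates to $O(\eta^2)$. In the term linear in $\Delta\alpha_t$, translate $y$ by $\ell_t$. This gives
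$$\int\Delta E\,dy=\sum_t\int\langle\Delta\alpha_t,\nu_t\rangle\,dy+O(\eta^2).$$

For a uniform state, $\alpha_t*\nu_t$ does not depend on $t$. So the function $E+\sum_t[r_tV(\nu_t)-\langle\alpha_t,\nu_t\rangle]$ tends to the two Bethe entropies $\Phi_\pm$ at $\pm\infty$. Integrating its increment, we obtain
$$\eta(\Phi_+-\Phi_-)=\eta\int V(\nu_1)\,dg+\sum_t\int\langle(T\alpha)_t-\alpha_t,\Delta\nu_t\rangle\,dy+O(\eta^2).$$
The sum is nonnegative by Lemma 1(b), and it vanishes at a fixed point. Divide by $\eta$ and let $\eta\to0$. ∎

**Lemma 5.** *(a) If $\beta$ is a uniform fixed point at density $\rho\ge0$, and $\rho'>\rho$, then some uniform fixed point $\beta'$ at $\rho'$ satisfies*
$$\Phi_{\rho'}(\beta')\ge\Phi_\rho(\beta)+\int_\rho^{\rho'}\Gamma .$$

*(b) $\Phi_\rho(\beta^\rho)=\rho\,V(\nu_1[\alpha^\rho](0))\ge\int_0^\rho\Gamma$.*

*Proof.* (a) Choose $\rho=\rho_0<\dots<\rho_l=\rho'$ and $D>0$. Let $g$ jump from $\rho_{j-1}$ to $\rho_j$ at $y=jD$. Let $\alpha$ be the supremum of $\beta$ and the states $\alpha^{\rho_j}(y-jD)$, $0\le j\le l$. Each of these is a fixed point for a profile below $g$, so $\alpha\preceq T\alpha$.

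Lemma 4 therefore applies to every $T^k\alpha$. This state equals $\beta$ far to the left. Its limit on the right is the $k$-th iterate of $\beta\vee\beta^{\rho'}$ at density $\rho'$. These iterates increase to a fixed point $\beta'$, which depends neither on $D$ nor on the partition. Since $T^k\alpha$ dominates each translated state,
$$\Phi_{\rho'}(\beta')-\Phi_\rho(\beta)\ge\sum_{j<l}(\rho_{j+1}-\rho_j)\,V\big(\nu_1[\alpha^{\rho_j}](D)\big).$$
Let $D\to\infty$ and refine the partition.

(b) The equality is Lemma 4 for the half-space. For the inequality, run (a) from density $0$ with $\beta=0$. The construction then yields $\beta^\rho$. ∎

At high density, no fixed point has much more than the annealed entropy
$$\Phi_{\rm ann}(\rho)=\rho\big[h+(m-1)(\log\rho-1)\big],\qquad h=-\int f\log f .$$

**Lemma 6.** *Every uniform fixed point satisfies $\Phi_\rho(\beta)=\rho J(\nu_1)\le\Phi_{\rm ann}(\rho)+C\rho^{2-m}$, with $C$ depending only on $m$ and $f$.*

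*Proof.* At a fixed point, the Mecke formula gives $r_tV(\nu_t)=\int u\log(1+1/u)\,d(\beta_t*\nu_t)$. This does not depend on $t$, and the identity follows.

In the star of $\beta$, put $w_e=f_e\rho^{1-m}$, $W=\sum w_e$, $\pi=w/W$ and $\gamma=\rho^{1-m}\sup f$. Since $(1-u)\log(1-u)\le-u+u^2$,
$$\sigma(q)\le-\sum q_e\log w_e-(m-1)+\log W-\mathrm{KL}(q\|\pi)+(m-1)\sum q_e^2 .$$
By (9), the first term has mean $h+(m-1)\log\rho$.

Write $\mathrm{KL}$ as the sum of the nonnegative terms $q_e\log(q_e/\pi_e)-q_e+\pi_e$. If $q_e>e^m\pi_e$, this term is at least $(m-1)q_e^2$. The remaining $q_e^2$ sum to at most $e^m\max\pi$.

The ghost part of $W$ has mean $1$ and variance at most $\gamma$. Hence $\mathbb E\log W\le\gamma$, and $\mathbb E\max\pi\le2\gamma+P(W<1/2)\le6\gamma$. Take expectations and multiply by $\rho$. ∎

## APPENDIX D: PROOFS OF THEOREMS 1 AND 2

**Two entropy identities.** Let $M^*$ be the true partition. Adding a particle $\zeta$ increases $-\log P(M^*\mid\text{data})$ by exactly $-\log p(\zeta)$. Here $p(\zeta)$ is the posterior probability of its track in the enlarged cloud.

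Add the particles in the order of independent uniform labels. The Mecke formula gives
$$H(\rho)=nK^d\int_0^\rho L(r)\,dr . \tag{12}$$
The function $L$ is nondecreasing, because revealing a random subset of the other tracks reduces entropy and leaves a cloud of lower density. It is at most the logarithm of the mean number of candidates through a point, which is bounded for bounded $r$.

Alternatively, add the particles in decreasing order of their first starting coordinate. This gives the second identity: $H/N$ is the mean entropy of the root's track when only the particles starting to its right are present.

**The annealed bound.** Compare the data with $m$ independent Poisson images that have the same mean densities. By (2), the likelihood ratio is
$$e^{(m-1)N}\sum_M\prod_{e\in M}w_e,\qquad w_e=f_e\Big/\prod_{t\ge2}g^\varepsilon_t(y_t).$$
Its logarithm has nonnegative mean under the true law. Therefore
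$$H\ge-(m-1)N+Nh+n\sum_{t\ge2}\int g_t^\varepsilon\log g_t^\varepsilon .$$
Outside a layer of bounded width around the boundary of the box, $g_t^\varepsilon$ equals $\rho$ or $0$. So, for $n,K\ge1$,
$$H(\rho)/(nK^d)\ge\Phi_{\rm ann}(\rho)-C_\rho/K . \tag{13}$$

**BP as a competing predictor.** Fix $K$, and let $V_k$ be the average of $V(\nu_1[\alpha^k](y))$ over the box. By (6), $V_k\downarrow V_\infty\le\Gamma(\rho)$.

Mix $q_i^k$ with weight $\eta$ of the uniform law on the candidates through $i$, and call the result $\tilde q_i$. Its logarithmic loss is uniformly integrable by Lemma 2. Lemmas 2 and 3 then give
$$\limsup_n\Big[L+\frac1N\mathbb E\sum_i\mathrm{KL}(p_i\|\tilde q_i)\Big]=\limsup_n\frac{-1}N\mathbb E\sum_i\log\tilde q_i(e_i^*)\le V_k-\log(1-\eta). \tag{14}$$
In particular, for every $K$ and $\rho$,
$$\limsup_nL\le V_\infty\le\Gamma(\rho). \tag{15}$$

**Proof of Theorem 2.** Fix $K$. By (12), (15) and Lemma 5(b),
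$$\limsup_n\frac{H(\rho)}{nK^d}\le\int_0^\rho\Gamma\le\Phi_\rho(\beta^\rho).$$
For the opposite bound, take any uniform fixed point $\beta$ at $\rho$, and any $\rho'>\rho$. Apply (13) at $\rho'$ and integrate (15) down to $\rho$. Lemmas 5(a) and 6 give
$$\liminf_n\frac{H(\rho)}{nK^d}\ge\Phi_{\rm ann}(\rho')-\int_\rho^{\rho'}\Gamma-\frac{C_{\rho'}}K\ge\Phi_\rho(\beta)-C\rho'^{\,2-m}-\frac{C_{\rho'}}K .$$
Let $K\to\infty$ and then $\rho'\to\infty$. This proves that the three expressions in the theorem agree, and that they give the limit when $n\to\infty$ first.

Now let $n,K\to\infty$ jointly. Revealing, for each point, the sub-box in which its particle started gives $H(K)\ge\lfloor K/K_0\rfloor^dH(K_0)$. Since $K_0$ is arbitrary, the lower bound persists.

For the upper bound, use the second entropy identity. Bound the entropy of the root's track by the loss of the mixed BP belief, initialized for a half-space. This belief depends only on particles starting within distance $O(k)$ of the root. Except for a fraction $O(k/K)$ of the roots, its law is therefore exactly that at the boundary of a half-space. The exceptional roots have bounded entropy. By Lemmas 2 and 3, on letting $\eta\to0$ and $k\to\infty$, the upper limit of $H/(nK^d)$ is at most $\rho V(\nu_1[\alpha^\rho](0))=\Phi_\rho(\beta^\rho)$.

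The convergence of $L$ at continuity points follows from (12) and monotonicity.

It remains to describe the threshold. A uniform fixed point with one zero component is zero, so $\Gamma(\rho)=0$ exactly when $\beta^\rho=0$. Put $\Pi(\alpha)=\prod_t\|\alpha_t\|$. By (5),
$$\Pi(T\alpha)\le\rho b^m\,\Pi(\alpha)^{m-1}. \tag{16}$$
A nonzero fixed point thus has $\Pi\ge(\rho b^m)^{-1/(m-2)}$. For small $\rho$ this contradicts admissibility, so $\rho_*>0$. By (13), $\int_0^\rho\Gamma\ge\Phi_{\rm ann}(\rho)$, whence
$$\rho_*^{m-1}\le e^{m-1-h}. \tag{17}$$
The lower bound on $\Pi$ also shows that $\beta^*=\lim_{\rho\downarrow\rho_*}\beta^\rho$ is a nonzero fixed point. So $\Gamma(\rho_*+)>0$, and by continuity $\Phi_{\rho_*}(\beta^*)=0$.

For $\rho>\rho_*$ we have $\liminf L\ge\Gamma(\rho_*+)$. Then (10) bounds the mean of $1-\sum_ep_i(e)^2$ from below, uniformly as $\rho\downarrow\rho_*$. The least possible error probability, $1-\max_ep_i(e)$, is at least half of this quantity. ∎

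**Proof of Theorem 1.** By Theorem 2, $\liminf_nL\to\Gamma(\rho)$ as $K\to\infty$. The divergence in (14) therefore vanishes in the stated limit, up to $-\log(1-\eta)$. Pinsker's inequality, followed by $\eta\to0$, gives the convergence of the marginals.

For the likelihood, write
$$F^k_{BP}-\log Z=\sum_i\Big[\sum_eq^k_i(e)\log f_e-\log f_{e_i^*}\Big]+\sum_i\sigma(q_i^k)+\log P(M^*\mid\text{data}).$$
For fixed $k$, each of the three terms has variance $O(N)$ by the Poincaré inequality. Indeed, adding a particle changes the first two by at most a polynomial in its $|\mathcal N_{k+2}|$. It changes the third by $\log p(\zeta)$. The second moment of this change is $\mathbb E\sum_ep_e\log^2p_e$, which is at most the mean number of candidates through a point.

It suffices, then, to compare the means divided by $N$. The first tends to zero by (9). The third tends to $-J(\nu_1[\beta^\rho])$ by Theorem 2 and Lemma 6. As $n\to\infty$ and then $k\to\infty$, the second tends to the box average of $J(\nu_1[\alpha^\infty](y))$.

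By (6), these measures lie in the compact set $\{\nu\preceq\nu_1[\beta^\rho]\}$. On that set $V$ attains its maximum $\Gamma(\rho)$ only at $\nu_1[\beta^\rho]$. By (15) and Theorem 2, $V_\infty\to\Gamma(\rho)$ as $K\to\infty$. So, for uniform $y$ in the box, $\nu_1[\alpha^\infty](y)\to\nu_1[\beta^\rho]$ in probability. Continuity of $J$ finishes the proof. ∎

## APPENDIX E: PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** Put $a_k=\sup_{t,y}\|\alpha_t^k(y)\|$ for the box. These states vanish outside a bounded region. Within it, they are dominated by the half-space iterate at one fixed depth. Since $\beta^\rho=0$, we get $a_k\to0$. Then (5) gives $a_k\le C\exp(-2^k/C)$, where constants may now depend on $K$ and $\rho$. By Lemma 3,
$$\lim_n\frac1N\mathbb E\sum_i\big(1-q_i^k(e_i^*)\big)\le V_k\le Ca_k .$$
This is the first claim.

For the second, let $\Delta_i$ be the bracket in the theorem, so that $|\Delta_i|\le C(1-q_i^k(e_i^*))$. Identify each particle with its first point. Put $\Xi(\zeta)=\sum_{i\in\mathcal N_{k+1}(\zeta)}|\Delta_i|$, and let $\bar{\mathbb E}$ denote the mean for a typical particle. A superscript $+$ indicates a quantity computed after adding $\zeta$.

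Adding $\zeta$ affects only the terms with $i\in\mathcal N^+_{k+1}(\zeta)$. A shortest path from $\zeta$ uses no point of $\zeta$ after its first step. Therefore
$$\Big|D_\zeta\sum_i\Delta_i\Big|\le\Xi^+(\zeta)+\sum_{\zeta'\in\mathcal N_1^+(\zeta)\setminus\zeta}\Xi(\zeta').$$
By the Poincaré and Cauchy–Schwarz inequalities, the variance is at most $2N\,\bar{\mathbb E}[\Xi^2(1+Q)]$, where
$$Q(\zeta')=\int1\{\zeta'\in\mathcal N_1^+(\zeta)\}\,|\mathcal N_1^+(\zeta)|\,\lambda(d\zeta).$$
Superpose an independent copy of the cloud. Then $Q(\zeta')$ is at most the conditional mean of $|\mathcal N_2(\zeta')|^2$ in the superposition. Lemma 2 at density $2\rho$ gives $\bar{\mathbb E}Q^2\le C$. So the variance is at most $CN(\bar{\mathbb E}\,\Xi^4)^{1/2}$.

Finally, $\Xi^4\le C|\mathcal N_{k+1}|^3\,\Xi$. Exchanging the sums over $\zeta$ and $i$ gives
$$\bar{\mathbb E}\,\Xi^4\le C\,\bar{\mathbb E}\big[|\Delta|\,|\mathcal N_{2k+2}|^4\big]\le C\big(\bar{\mathbb E}|\Delta|\big)^{1/2}\big(\bar{\mathbb E}|\mathcal N_{2k+2}|^8\big)^{1/2}.$$
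By (8), the upper limit in $n$ is at most $C^{k+1}a_k^{1/2}$, which tends to zero. ∎

**Proof of Theorem 4.** *The entropy increases along the iteration.* Let $\alpha$ be uniform, with $\mu=\alpha-T\alpha\succeq0$. On the segment $\alpha_\tau=\alpha-\tau\mu$, Lemma 1(c) gives
$$\frac d{d\tau}\Phi_\rho(\alpha_\tau)=\sum_t\Big\langle(\alpha_\tau-T\alpha_\tau)_t,\,-\frac{d\nu_t}{d\tau}\Big\rangle\ge(1-\tau)\sum_t\Big\langle\mu_t,\,-\frac{d\nu_t}{d\tau}\Big\rangle\ge0 .$$
So $\Phi_\rho(T\alpha)\ge\Phi_\rho(\alpha)$. The inequality is strict if all $\alpha_t$ and at least two of the $\mu_t$ are nonzero.

*The gap.* Suppose there is no nonzero uniform fixed point below $\rho_*$. For $\rho<\rho_*$, the iterates of $\beta^*$ at density $\rho$ then decrease to zero. Put $\Pi_0=\frac12(\rho_*b^m)^{-1/(m-2)}$, and take the last iterate with $\Pi>\Pi_0$. Its entropy is at least $\Phi_\rho(\beta^*)$, which tends to zero as $\rho\uparrow\rho_*$. By compactness we obtain a state $\alpha$ at $\rho_*$ with
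$$T\alpha\preceq\alpha,\qquad \Pi(\alpha)\ge\Pi_0\ge\Pi(T\alpha),\qquad \Phi_{\rho_*}(\alpha)\ge0 .$$
By (16), its iterates decrease to zero. All their components are nonzero. Some component changes at the first step, so by Lemma 1 the other $m-1\ge2$ change at the second. Hence $\Phi_{\rho_*}(\alpha)<\Phi_{\rho_*}(0)=0$, a contradiction. Thus $\rho_h<\rho_*$.

*Failure away from the edge.* For $\rho>\rho_h$, all uniform iterates of $\alpha^0$ dominate a nonzero fixed point of a lower density. For fixed $k$, they coincide with the iterates for the box outside a fraction $O(k/K)$ of its volume. Lemma 3 and (10) give a positive lower bound on the error, independent of $k$.

*Uniform $f$.* The bound $c_*\le e^{m-1}$ is (17). Divide all the measures $\alpha_t$ by $\rho$, and multiply the messages $x$ in images $t\ge2$ by $\rho$. For uniform states, (4) becomes the symmetric recursion
$$\mathrm{Law}(X_t)\leftarrow\mathcal R\nu_t,\qquad \nu_t=c\,\mathrm{Law}\Big(c^{-1}\prod_{s\ne t}X_s\Big),$$
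with laws restricted to $(0,\infty)$ and $\mathbb EX_t\le1$.

At $\beta^*$, put $a=\max_t\mathbb E\sqrt{X_t}$. Then $a\le\sqrt{c_*}\,a^{m-1}$, so $a\ge e^{-1}$. The error of the star is
$$\theta=\mathbb E\sum_{j\ne j'}\frac{z_jz_{j'}}S=\int\frac u{1+u}\,d(\mathcal R\nu_t*\nu_t),$$
which is the same for all $t$. Choose $t$ with $\mathbb E\sqrt S=a$, and split the Poisson process into independent halves with sums $S',S''$. Then $\theta\ge\mathbb E\min(S',S'')$, $\mathbb E\sqrt{S'}\ge a/2$ and $\mathbb ES'\le1/2$. The Paley–Zygmund inequality gives $P(\sqrt{S'}\ge a/4)\ge a^2/8$. Hence $\theta\ge a^6/1024\ge e^{-13}$. By Lemma 6, (9) and (10),
$$0=J(\nu_1)\le\theta\big(1+\log(c_*/\theta)\big)-(m-1)\theta .$$
So $c_*\ge\theta e^{m-2}\ge e^{m-15}$.

For the bound on $c_h$, put $x=1+1/m$ and $F=1-1/(4m^2)$. Let each $X_t$ equal $x$ with probability $F/x$, and $0$ otherwise. Then $xS$ is a multiple of a Poisson variable of mean $c(F/x)^{m-1}\ge c/3$. It has mean $xF^{m-1}\ge1+1/(2m)$ and variance at most $6/c$. Using $(w-u)_+\le w^2/(4u)$, we find
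$$\mathbb E\min(1,xS)\ge1-3m/c\ge F\qquad\text{for }c\ge12m^3 .$$
By concavity and monotonicity, $\mathbb E\min(1,uS)\ge(F/x)\min(x,u)$ for all $u$. This admissible state therefore lies below its image, and its iterates increase to a nonzero fixed point. Thus $c_h\le12m^3$. ∎
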